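# The Value of Adaptivity in Coded Straggler Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job of $k$ tasks can be protected against stragglers by launching MDS coded tasks, any $k$ of which complete it. Aktaş and Soljanin compared several such schemes and concluded that delaying redundancy is ineffective. This paper bounds how much *any* policy, free to launch, cancel and relaunch tasks in response to what it sees, can improve on the best zero-delay code. Execution times are i.i.d. with a known distribution, and the objective is expected cost plus $\Lambda$ times expected latency. We answer three questions. 1) Is zero delay ever exactly optimal? For shifted-exponential times it is, for every $k$ and $\Lambda$. 2) What can be gained at scale? Let $\Lambda=\lambda k$, and let execution times have a positive minimum, a positive continuous density above it, and a finite mean. For all but countably many $\lambda>0$, the gain is exponentially small in $k$. 3) Is this tight? For Pareto times with finite mean and every $\lambda>0$, the gain is $e^{-kI+o(k)}$, and we determine $I$. For a two-point distribution, in contrast, the gain can be $\Omega(\sqrt{k/\ln k})$.

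## I. Introduction

A distributed job is only as fast as its slowest task. Redundant tasks and relaunches shorten the wait for such stragglers, but they occupy servers. A mitigation scheme is therefore judged by its *latency*, the time to finish the job, and its *cost*, the total server time it uses.

Aktaş and Soljanin [1], extending their work with Peng [2], [3], derived both quantities for schemes that add replicas, add MDS coded tasks, or relaunch tasks at one preset time $\Delta$. Their curves indicate that coded tasks are best launched at $\Delta=0$. They also show that relaunching can help considerably under heavy tails. A scheduler, however, may act many times and base each action on the completions it has seen. This leaves open how far the zero-delay curve of [1] lies from the best possible tradeoff.

Other work has studied further parametric families. Wang, Joshi and Wornell [4] replicate the remaining tasks once a given fraction has finished. Badita, Parag and Aggarwal consider several replication times [5]. Closest to this paper, they analyze coded tasks launched in two batches under shifted-exponential times [6] (see also [7, Ch. 5]). They find that a first batch of fewer than $k$ tasks raises latency without lowering cost. We know of no earlier bound on the gap between zero-delay coding and all adaptive policies.

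The number of completions by a given time fluctuates on the scale $\sqrt k$, so a law of large numbers cannot reveal an exponentially small gap. We instead couple each policy to a zero-delay code and charge it for every departure from that code. The prices we use come from the restart formula of Luby, Sinclair and Zuckerman [8]. Pricing tasks separately follows Whittle's relaxation [9], and our zero-mean correction terms are in the spirit of [10]. Gast, Gaujal and Yan [11] prove exponentially small optimality gaps for state-dependent policies in restless bandits. Here the near-optimal policy uses no feedback before the job ends, and for Pareto times we find the exact exponent.

Sec. II defines the model. Secs. III–VI treat shifted-exponential, general regular, Pareto and two-point execution times, in that order. Sec. VII discusses limitations. The theorems are proved in the Appendix.

**Summary of results.** With shifted-exponential times, a zero-delay code of random length matches any policy in both expected cost and expected latency. With regular times and latency weight $\lambda k$, adaptivity gains at most $e^{-ck}$, except possibly at countably many $\lambda$. With finite-mean Pareto times there are no exceptional $\lambda$, and policies that intervene at most once approach the optimal exponent. Without regularity, the gain can grow with $k$.

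## II. System Model

We use the model of [1] with task cancellation. Execution times are i.i.d. copies of a variable $X$ with known distribution $F$. The job completes at the time $T$ of the $k$th task completion, and all outstanding tasks are then cancelled. The cost $C$ is the sum of all task lifetimes.

A *policy* may launch and cancel tasks at any time, taking finitely many actions in any bounded interval. It observes completions immediately and may randomize. It learns nothing else about execution times. Replication and relaunch schemes also need at least $k$ completions, so our lower bounds apply to them. The *zero-delay code of length* $n\ge k$ launches $n$ tasks at time $0$ and waits.

We call $F$ *regular* if it is continuous, $F(s)=0$ for some $s>0$, it has a positive continuous density on $(s,\infty)$, and its mean is finite. This includes $\mathrm{SExp}(s,\mu)$, with tail $e^{-\mu(t-s)}$, and $\mathrm{Pareto}(s,\alpha)$ for $\alpha>1$, with tail $(s/t)^\alpha$.

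### A. On the value of adaptivity

For a weight $\Lambda>0$, let $J(\pi)=\mathbb E[C]+\Lambda\mathbb E[T]$ under policy $\pi$. Let $J_n$ be this value for the zero-delay code of length $n$. The *value of adaptivity* is
$$A_k=\min_{n\ge k}J_n-\inf_\pi J(\pi)\ \ge 0. \tag{1}$$
A fixed-rate code has cost of order $k$ and latency of order one. We therefore take $\Lambda=\lambda k$, with $\lambda>0$ fixed, in the asymptotic results. Note that $A_k$ is not divided by $k$.

### B. Notation and Tools for Analysis

Write $\bar F=1-F$, let $h$ be the hazard rate, and let $H_n$ be the $n$th harmonic number. Define
$$m(a)=\mathbb E[\min(X,a)],\qquad \rho(a)=\frac{m(a)}{F(a)},\qquad \rho_*(t)=\inf_{0<a\le t}\rho(a). \tag{2}$$
Thus $\rho(a)$ is the cost per completion when tasks are cancelled at age $a$ [8]. For regular $F$, the function $\rho_*$ is infinite on $[0,s]$ and continuous as an extended-real function.

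Let $\mathrm{KL}_+(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$ for $a>b$, and $0$ otherwise. It is continuous on $[0,1]\times(0,1]$. Besides Hoeffding's inequality and Wald's identity, we use two standard bounds.

- **Chernoff.** $\Pr\{\mathrm{Bin}(n,b)\ge na\}\le e^{-n\mathrm{KL}_+(a\|b)}$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW) [12].** If $Z(t)$ counts how many of $n$ i.i.d. samples from $\Phi$ are at most $t$, then $\Pr\{\sup_t|Z(t)-n\Phi(t)|>z\}\le2e^{-2z^2/n}$.

## III. When Zero Delay Is Exactly Optimal

For $\mathrm{SExp}(s,\mu)$ times, the zero-delay code of length $n$ has [1, Thm. 5]
$$\mathbb E[C_n]=ns+\frac k\mu,\qquad \mathbb E[T_n]=s+\frac{H_n-H_{n-k}}{\mu}. \tag{3}$$

**Theorem 1.** *Let execution times be i.i.d. $\mathrm{SExp}(s,\mu)$ with $s>0$. For every policy with finite expected cost and latency, there is a random integer $N\ge k$ such that*
$$\mathbb E[C]\ge s\,\mathbb E[N]+\frac k\mu,\qquad \mathbb E[T]\ge s+\frac{\mathbb E[H_N-H_{N-k}]}{\mu}.$$
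*In particular, $A_k=0$ for every $k$ and $\Lambda$.*

The lower convex hull of the points (3) is thus the exact cost vs. latency tradeoff. No number of launch times or cancellations improves on it.

## IV. Adaptivity at Scale

For large $k$, a zero-delay code of length $k/F(t)$ finishes near time $t$ and costs about $k\rho(t)$. Its objective per task is about
$$\psi(t)=\rho(t)+\lambda t.$$

**Theorem 2.** *Let $F$ be regular and $\Lambda=\lambda k$. Suppose $\psi$ has a unique minimizer $t^*$ on $(s,\infty)$, and put $r=1/F(t^*)$. Then the best zero-delay length is $(r+o(1))k$, and there is $c>0$ such that*
$$A_k\le e^{-ck}\qquad\text{for all large }k.$$

Uniqueness fails for at most countably many $\lambda$. Indeed, a minimizer for a larger $\lambda$ never exceeds a minimizer for a smaller one. The intervals spanned by the sets of minimizers therefore have disjoint interiors.

The theorem can be understood through prices. Differentiating (2) gives
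$$-\rho'(t)=\frac{\bar F(t)}{F(t)}\bigl(\rho(t)h(t)-1\bigr). \tag{4}$$
Near the end of the job, one extra completion saves about $(1+\lambda/(r-1))/h(t^*)$ in the objective. By (4), this equals $\rho(t^*)$. A task launched after the first observations has less time to run, so its completions cost strictly more than this price. Cancelling a task loses completions worth strictly more than the time saved. Both margins are constant, and typical fluctuations do not overturn them.

## V. When Relaunch Pays

Under a heavy tail, a large deviation can overturn these margins. Let $F$ be $\mathrm{Pareto}(s,\alpha)$ with $\alpha>1$. Cost and latency both scale with $s$, so we set $s=1$.

The function $mh-F$ has derivative $mh'<0$ and falls from $\alpha$ to $-1$. Let $a^*$ be its zero. On $(1,a^*)$ both factors in (4) are positive and decreasing, so $-\rho'$ decreases from $\infty$ to $0$. Beyond $a^*$, $\rho$ increases. Hence Theorem 2 applies for every $\lambda>0$, and $r$ ranges over $(1/F(a^*),\infty)$.

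**Consider a job that still needs $xk$ completions at time $u\ge1$.** About $yk$ tasks are running, where $y=x+r-1$. In units of $u$, their remaining times have distribution
$$\Phi(t)=1-(1+t)^{-\alpha},\qquad\text{with}\quad m_\Phi(t)=\int_0^t(1+z)^{-\alpha}\,dz.$$
Left alone, the job takes a further time of about $t_0=(y/(r-1))^{1/\alpha}-1$ in these units. Its remaining objective, divided by $ku$, is about
$$V_0(x)=y\,m_\Phi(t_0)+\lambda t_0. \tag{5}$$
A *rescue* cancels the running tasks after a further time $b$. It also launches at once enough fresh tasks to finish within a further time $t$. The corresponding value is
$$V(u,x;b,t)=y\,m_\Phi(b)+\bigl(x-y\Phi(b)\bigr)\frac{\rho_*(ut)}{u}+\lambda t. \tag{6}$$

Let $\mathcal P$ be the set of $(u,x)\in[1,\infty)\times[0,1]$ such that $V(u,x;b,t)<V_0(x)$ for some $b,t$ with $0\le b<t_0$, $t\ge b$ and $t>1/u$. These are the states in which a rescue pays. Define
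$$\mathcal I(u,x)=r\,\mathrm{KL}_+\!\left(\frac{x+r-1}{r}\,\Big\|\,u^{-\alpha}\right),\qquad I=\inf_{(u,x)\in\mathcal P}\mathcal I(u,x). \tag{7}$$

**Theorem 3.** *Let execution times be i.i.d. $\mathrm{Pareto}(s,\alpha)$ with $\alpha>1$, and let $\Lambda=\lambda k$ with $\lambda>0$ fixed. Then $0<I<\infty$ and*
$$A_k=e^{-kI+o(k)}.$$

To exponential order, adaptivity is worth the probability of falling so far behind that one rescue pays. The next statement follows from (1) by choosing $\lambda=-\rho'(F^{-1}(1/r))$.

**Corollary 1.** *For $\mathrm{Pareto}(s,\alpha)$ times with $\alpha>1$ and any $r>1/F(a^*)$, there are zero-delay lengths $n=(r+o(1))k$ with the following property. A policy with $\mathbb E[C]\le\mathbb E[C_n]$ has $\mathbb E[T]\ge\mathbb E[T_n]-e^{-kI+o(k)}$. The same holds with cost and latency exchanged.*

This is consistent with the gains from relaunch reported in [1, Secs. V–VI], which hold the level of redundancy fixed. At scale, choosing the code length optimally removes all but an exponentially small gain.

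## VI. When Execution Times Have Atoms

Theorem 2 needs some assumption on $F$ beyond a positive minimum.

**Theorem 4.** *Let execution times be $1$ or $2$ with equal probability, and let $\Lambda=k$. Then $A_k=\Omega(\sqrt{k/\ln k})$.*

Here a shortfall of one completion delays the job by a whole time unit. Small fluctuations are then worth reacting to.

## VII. Conclusions

We compared the best zero-delay code with all adaptive policies. i) It is exactly optimal for shifted-exponential times. ii) It is exponentially close to optimal under the assumptions of Theorem 2. iii) For finite-mean Pareto times, the exponent is (7). iv) With atoms, the gap can be polynomially large.

Theorems 2 and 3 are asymptotic for fixed $\lambda>0$, and we do not estimate how large $k$ must be. The results concern expectations and do not cover latency percentiles. They also assume that launching more tasks leaves $F$ unchanged. The value of adaptivity when redundancy changes the tail, as in [1, Sec. IV], remains open.

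## Appendix

Theorems 2 and 3 rest on three lemmas about an auxiliary problem. We apply them first to a whole job, and then to what remains of a job when a policy first intervenes.

**The auxiliary problem.** There are $n$ *old* tasks and arbitrarily many *new* tasks, and $j\ge1$ completions are needed. As $k\to\infty$, possibly along a subsequence, $n/k\to y$ and $j/k\to x$.

All task requirements are independent. Old requirements $Y_1,\dots,Y_n$ have a continuous distribution $\Phi$ with finite mean and unbounded support. New requirements have a regular distribution $F$, to which $s$ and $\rho_*$ refer.

A policy raises the *progress* of each task continuously from zero and observes only completions. A task completes, and stops, when its progress reaches its requirement. Let $T$ be the time of the $j$th completion. Let $a_i$ be the final progress of task $i$, and let $\chi_i$ indicate that it completed. For a fixed $\theta\ge0$, we require $T\ge\theta$ and the following:

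- An old task has progress at most $t$ at time $t$, and has $a_i\ge\theta$.
- A new task has $a_i\le T-\theta$.

The objective is $G=\sum_i a_i+\Lambda T$ with $\Lambda=\lambda k$. We may assume $\mathbb E[G]<\infty$.

Let $\mathcal H$ be the policy's history up to $T$. Given $\mathcal H$, the requirement of an unfinished task has its original law conditioned on exceeding $a_i$. A new task reveals nothing until its progress reaches $s$. We therefore assign its requirement only then, from an i.i.d. sequence $X_1,X_2,\dots$. The number $N$ of samples used is at most $G/s$, and $\{N\ge i\}$ is independent of $X_i$.

A nonnegative variable is *negligible* if its mean is at most $e^{-ck}$ for some $c>0$ and all large $k$, uniformly over policies. We write $R$ for such a variable, which may change from line to line. Conditional expectations of negligible variables are negligible. For bounded zero-mean i.i.d. variables $\xi_i$ and fixed $\eta>0$,
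$$\Bigl|\sum_{i\le\ell}\xi_i\Bigr|\le\eta(\ell+k)+R\qquad\text{for all }\ell. \tag{8}$$
To see this, use Hoeffding's inequality to bound the probability of exceeding $\eta(\ell+k)+z$ by $2e^{-c(\ell+k+z)}$. Then sum over $\ell$ and integrate over $z$.

For $\Psi\in\{\Phi,F\}$ and a price $q\ge0$, put $m_\Psi(a)=\int_0^a\bar\Psi$ and $\varphi^\Psi_q(a)=m_\Psi(a)-q\Psi(a)$. Without a superscript, $\varphi_q$ refers to $\Phi$.

**Lemma 1.** *Suppose $\varphi_q^\Psi\ge w$ on $[a_0,b]$. There is a bounded function $\xi$, with zero mean under $\Psi$, such that any task with requirement $Y\sim\Psi$ and $a_i\in[a_0,b]$ satisfies*
$$a_i-q\chi_i\ge w+\mathbb E[\xi(Y)\mid\mathcal H].$$

*Proof.* Set
$$\xi(z)=\begin{cases}z-q-w,&z\le b,\\ b-w-(\varphi^\Psi_q(b)-w)/\bar\Psi(b),&z>b.\end{cases}$$
For $a\le b$ we have $\mathbb E[\xi(Y);Y\le a]=\varphi_q^\Psi(a)-a\bar\Psi(a)-w\Psi(a)$. Taking $a=b$ gives $\mathbb E[\xi(Y)]=0$. Consequently, for $a\in[a_0,b]$,
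$$\mathbb E[\xi(Y)\mid Y>a]=a-w-\frac{\varphi_q^\Psi(a)-w}{\bar\Psi(a)}\le a-w.$$
This proves the claim for an unfinished task. For a completed task it holds with equality. ∎

Call a time $t\ge\theta$ *$V$-expensive* if some finite $q$ with $0\le q\le\rho_*(t-\theta)$ satisfies
$$Q(t,q):=\lambda t+qx+y\min_{\theta\le a\le t}\varphi_q(a)>V. \tag{9}$$

**Lemma 2.** *If every point of a closed set $S\subseteq[\theta,\infty)$ is $V$-expensive, there is $\gamma>0$ such that $G\ge k(V+\gamma)-R$ on $\{T\in S\}$.*

*Proof.* If $T>(V+1)/\lambda$, use $G\ge\Lambda T$. The rest of $S$ is compact. Lower each positive price slightly and use continuity. This covers the rest of $S$ by finitely many intervals $[t',t'']$, each with a price $q\le\rho_*(t''-\theta)$ such that
$$\lambda t'+qx+yw>V,\qquad w=\min_{[\theta,t'']}\varphi_q.$$
On $\{T\in[t',t'']\}$, apply Lemma 1 to the old tasks with this $w$. Apply it to the $N$ sampled new tasks with $w=0$, which is valid since $\varphi_q^F\ge0$ on $[0,t''-\theta]$. The other new tasks have $\chi_i=0$. Since $\sum_i\chi_i\ge j$, (8) gives
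$$G\ge\Lambda t'+qj+nw-\eta(n+N+2k)-R.$$
Substitute $N\le G/s$ and take $\eta$ small. ∎

The *reference system* runs the old tasks at full speed and uses no new ones. It finishes at the $j$th smallest $Y_i$, denoted $T_0$. Its objective is $G_0=g(T_0)$, where $g(t)=\sum_{i\le n}\min(Y_i,t)+\Lambda t$. We measure a policy's departure from it by $D=D_{\rm old}+D_{\rm new}$, where
$$D_{\rm old}=\sum_{\rm old}\bigl(\min(Y_i,T)-a_i\bigr),\qquad D_{\rm new}=\sum_{\rm new}a_i.$$
Every term in these sums is nonnegative.

**Lemma 3.** *Suppose $0\le x<y$, that $y\Phi(t_0)=x$ with $t_0\ge\theta$, and that $\Phi$ has a positive continuous hazard rate $h_\Phi$ near $t_0$. Put*
$$p=\frac{1+\lambda/(y-x)}{h_\Phi(t_0)},\qquad V_0=y\,m_\Phi(t_0)+\lambda t_0.$$
*Then $\mathbb E[G_0]/k\to V_0$. Suppose also that*

*(a) $\varphi_p(a)>\varphi_p(t_0)$ for $\theta\le a<t_0$,*

*(b) $p<\rho_*(t_0-\theta)$,*

*(c) every $t\ge\theta$ other than $t_0$ is $V_0$-expensive.*

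*Then there are $\varepsilon,c>0$ and $\delta\in(0,1)$ such that, for large $k$ and every policy, with $B=\{|T-t_0|\ge\varepsilon\}$,*
$$\mathbb E[G]-\mathbb E[G_0]\ge\delta\,\mathbb E[D;B^c]+\Pr\{B\}-e^{-ck}. \tag{10}$$

*Proof.* **The reference system.** Let $Z(t)=\#\{i\le n:Y_i\le t\}$, so that $g(t)=\int_0^t(n-Z(z)+\Lambda)\,dz$. Let $\mathcal E$ be the event $\sup_t|Z(t)-n\Phi(t)|\le\eta k$. By DKW, $\Pr\{\mathcal E^c\}$ is exponentially small.

We have $G_0\le(1+\Lambda)\sum_iY_i$. Omitting one sample changes the deviation in $\mathcal E$ by at most one. Applying DKW to the other $n-1$ samples shows that $G_0\mathbf 1_{\mathcal E^c}$ is negligible.

On $\mathcal E$, for small $\eta$ and large $k$, we have $T_0=t_0+O(\eta)$ and $G_0=k(V_0+O(\eta))$. This proves the first claim.

**Choice of constants.** Let $\mathcal T=[t_0-\varepsilon,t_0+\varepsilon]\cap[0,\infty)$. Choose $0<p_-<p<p_+$ and $\delta$ so that, for all small $\varepsilon$,
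$$p_-\bigl(\Phi(t)-\Phi(a)\bigr)\ge(1+\delta)\bigl(m_\Phi(t)-m_\Phi(a)\bigr)\quad\text{for }t\in\mathcal T,\ \theta\le a\le t, \tag{11}$$
$$p_+\le(1-\delta)\rho_*(t_0+\varepsilon-\theta). \tag{12}$$
For $a$ near $t_0$, (11) follows by integration from $p\,h_\Phi(t_0)>1$. For the remaining $a$, it follows from (a) and compactness. Condition (b) gives (12).

Fix $\varepsilon$ so small that, for small $\eta$ and large $k$, on $\mathcal E$,
$$p_-\le\frac{n-Z(t)+\Lambda}{(n-Z(t))h_\Phi(t)}\le p_+\qquad\text{for }t\in\mathcal T. \tag{13}$$
By (c), Lemma 2 supplies a constant $\gamma$ for the event $B$. We choose $\eta$ last.

**Decomposition.** Let $K$ count the unfinished old tasks with $Y_i\le T$, and let $L$ count the completed new tasks. Then $Z(T)-j\ge K-L$. Since $G=g(T)-D_{\rm old}+D_{\rm new}$,
$$G-G_0=\bigl[g(T)-g(T_0)-p_-K+p_+L\bigr]+\bigl[p_-K-D_{\rm old}\bigr]+\bigl[D_{\rm new}-p_+L\bigr]. \tag{14}$$

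**First bracket.** Consider the filtration that knows the policy's randomness and all new requirements, and reveals each $Y_i$ at time $Y_i$. Both $T_0$ and $T$ are stopping times, the latter because old progress at time $t$ is at most $t$. On $\mathcal T$, the process
$$M(t)=Z(t)-\int_{\min\mathcal T}^t(n-Z(z))h_\Phi(z)\,dz$$
is a bounded martingale. Let $\tilde T,\tilde T_0$ be the points of $\mathcal T$ nearest to $T,T_0$, and put
$$M_1=p_-\bigl[M(\tilde T\vee\tilde T_0)-M(\tilde T_0)\bigr]-p_+\bigl[M(\tilde T_0)-M(\tilde T\wedge\tilde T_0)\bigr].$$
Optional stopping gives $\mathbb E[M_1]=0$, and always $|M_1|=O(k)$. The increments of $M$ vanish when $Z$ is replaced by $n\Phi$. Hence $|M_1|=O(\eta k)$ on $\mathcal E$.

On $B^c\cap\mathcal E$, both $T$ and $T_0$ lie in $\mathcal T$. Using (13) between these times, and $Z(T_0)=j$,
$$g(T)-g(T_0)\ge p_-(Z(T)-j)^+-p_+(j-Z(T))^+-M_1\ge p_-K-p_+L-M_1.$$
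The first bracket is always at least $-G_0-p_-n$. It is therefore at least $-M_1-R$ on $B^c$.

**Second bracket.** Given $\mathcal H$, an unfinished old task contributes on average
$$\frac{\Phi(T)-\Phi(a_i)}{\bar\Phi(a_i)}\ \text{ to }K,\qquad\frac{m_\Phi(T)-m_\Phi(a_i)}{\bar\Phi(a_i)}\ \text{ to }D_{\rm old}.$$
A completed old task contributes to neither. By (11), on $B^c$ the second bracket has conditional mean at least $\delta\,\mathbb E[D_{\rm old}\mid\mathcal H]$.

**Third bracket.** By (12), Lemma 1 applies on $B^c$ to the sampled new tasks, with $q=p_+/(1-\delta)$ and $w=0$. Put $M_2=(1-\delta)\sum_{i\le N}\xi(X_i)$. Wald's identity gives $\mathbb E[M_2]=0$. On $B^c$ the third bracket is at least $\delta D_{\rm new}+\mathbb E[M_2\mid\mathcal H]$.

**Conclusion.** Let $W=\mathbb E[G-G_0+M_1-M_2\mid\mathcal H]$, so that $\mathbb E[W]=\mathbb E[G]-\mathbb E[G_0]$. The three bounds show that
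$$W\ge\delta\,\mathbb E[D\mid\mathcal H]-R\qquad\text{on }B^c.$$
On $B$, use the bounds on $G_0$ and $M_1$, and bound $M_2$ by (8) with $N\le G/s$. Lemma 2 then gives, for small $\eta$ and large $k$,
$$W\ge(1-O(\eta))G-k(V_0+O(\eta))-R\ge\gamma k/2-R\ge1-R.$$
Taking expectations proves (10). ∎

### A. Proof of Theorem 1

This theorem compares any policy with a zero-delay code of random length.

*Proof.* Call a task *warm* once it has run for time $s$. Let $N$ count the tasks that become warm by time $T$. Let $W(t)$ count the warm tasks running just before $t$. The completion times $t_1<\dots<t_k=T$ form a point process with intensity $\mu W(t)$.

**Cost.** We have $k=\mu\,\mathbb E\int_0^TW(t)\,dt$ and $C\ge sN+\int_0^TW(t)\,dt$. These give the first inequality.

**Latency.** No task is warm before time $s$, so
$$\mathbb E\sum_{i=1}^k\frac1{W(t_i)}=\mu\,\mathbb E\int_0^T\mathbf 1\{W(t)>0\}\,dt\le\mu(\mathbb E[T]-s).$$
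Since $W(t_i)\le N-i+1$, the sum is at least $H_N-H_{N-k}$. This gives the second inequality. By (3), $J(\pi)\ge\mathbb E[J_N]\ge\min_nJ_n$. ∎

### B. Proof of Theorem 2

This theorem bounds $A_k$ for regular distributions. We apply Lemma 3 to the whole job.

*Proof.* **Reduction.** Choose policies $\pi_k$ with
$$J(\pi_k)\le\min_nJ_n\qquad\text{and}\qquad J(\pi_k)\le\inf_\pi J(\pi)+e^{-k^2}.$$
By fixing their randomness, we may take them to be deterministic. No task completes by time $s$, so tasks cancelled by then can be omitted.

Call a task old if it is launched in $[0,s/2]$, and new otherwise. The number $n$ of old tasks and their launch times $\tau_1,\dots,\tau_n$ are deterministic. With progress equal to running time, this is the auxiliary problem with $\Phi=F$, $j=k$ and $\theta=s/2$.

**Conditions (a)–(c).** First take $y=r$. Then $t_0=t^*$ and $V_0=\psi(t^*)$. By (4) and $\psi'(t^*)=0$, we have $p=\rho(t^*)$.

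For $0<a<t^*$, minimality gives $\rho(a)>p+\lambda(t^*-a)$. This proves (b). It also proves (a), since $\varphi_p(a)>0=\varphi_p(t^*)$.

For (c), let $t\ne t^*$. If $t\le s$, any large $q$ works. Otherwise take $q=\rho_*(t)$, which equals $\rho(a)$ for some $a\le t$. Then $\varphi_q\ge0$ on $[0,t]$, and
$$Q(t,q)\ge\lambda t+q=\psi(a)+\lambda(t-a)>\psi(t^*).$$
This last argument holds for every value of $y$.

**The number of old tasks.** The first claim of Lemma 3 gives $J(\pi_k)\le J_{\lceil rk\rceil}=k(\psi(t^*)+o(1))$. Each old task costs at least $s/2$, so $n/k$ is bounded.

Suppose $n/k\to y\ne r$ along a subsequence. For $q$ near $p=\rho(t^*)$, condition (a) and $p\,h(t^*)>1$ show that $\varphi_q$ is minimized on $[\theta,t^*]$ at $t^*$. Such $q$ are allowed in (9) by (b), and
$$Q(t^*,q)=\psi(t^*)+(q-p)(1-y/r).$$
A suitable sign of $q-p$ makes $t^*$ also $\psi(t^*)$-expensive. Lemma 2 with $S=[\theta,\infty)$ now contradicts the upper bound on $J(\pi_k)$. Thus $n/k\to r$. The same argument applies to the best zero-delay code.

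**The gap.** Lemma 3 applies with $\mathbb E[G_0]=J_n$. It gives $A_k\le e^{-ck}+e^{-k^2}$, which proves the theorem after decreasing $c$. ∎

Since $J(\pi_k)\le J_n$, inequality (10) also shows that these policies satisfy
$$\delta\,\mathbb E[D;B^c]+\Pr\{B\}\le e^{-ck}. \tag{15}$$

### C. Proof of Theorem 3

This theorem identifies the exponent for Pareto times. We first analyze a rescue, and then show that interventions away from $\mathcal P$ cannot help.

*Proof.* The set $\mathcal P$ is relatively open. Increasing $u$ preserves membership, because $\rho_*(ut)/u$ decreases. Taking $x=1$, $b=0$ and $t=2/u$ with $u$ large shows that $\mathcal P$ is nonempty. Hence $I<\infty$.

**Achievability.** Fix $(u,x)\in\mathcal P$, so $x>0$. By increasing $u$, with an arbitrarily small change in $\mathcal I$, we may assume $u>1$ and $y/r\ge u^{-\alpha}$. Choose $b,t$ with $V<V_0$, and choose $a\le ut$ with $\rho(a)=\rho_*(ut)$.

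Run the best zero-delay code. Intervene only if exactly $\lceil xk\rceil$ completions are still needed at time $u$. By Stirling's formula, this has probability $e^{-k\mathcal I(u,x)+o(k)}$. In that event:

1. Launch $\lceil k(x-y\Phi(b)+\eta)/F(a)\rceil$ tasks, and cancel them at age $a$.
2. Cancel the original tasks at time $u+ub$.
3. If the job is unfinished at time $u+ut$, launch $k$ more tasks and wait.

By Hoeffding's inequality, step 3 has exponentially small conditional probability. When needed, it adds $O(k^2)$ in expectation. The conditional remaining objective is therefore at most $ku(V+O(\eta)+o(1))$. Without intervention it is $ku(V_0+o(1))$, by Lemma 3.

For small $\eta$ the conditional gain is $\Omega(k)$. Optimizing over $\mathcal P$ gives $A_k\ge e^{-kI+o(k)}$. Theorem 2 then implies $I>0$.

**Converse: initial delays.** Take the policies $\pi_k$ from the proof of Theorem 2. Write $X_1^{\rm o},\dots,X_n^{\rm o}$ for the old execution times, and put $\bar\tau=\max_i\tau_i$. On $B^c\cap\{X_i^{\rm o}>t^*+\varepsilon\}$ we have $D\ge\tau_i$. Thus (15) implies $\bar\tau\le e^{-\Omega(k)}$.

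Let $\pi^\circ$ launch the old tasks at the times $\tau_i$ and then wait. Denote its realized objective by $G^\circ$. We claim that
$$J(\pi^\circ)\ge J_n\qquad\text{for large }k. \tag{16}$$
Let $\iota$ index the $k$th smallest $X_i^{\rm o}$. Unless two old execution times lie within $\bar\tau$ of each other, the delays preserve the completion order, and
$$G^\circ-G_0=(\Lambda+n-k)\tau_\iota-\sum_{i:\,X_i^{\rm o}>T_0}\tau_i.$$
By symmetry, the right side has mean $\Lambda\sum_i\tau_i/n\ge\Lambda\bar\tau/n$. Both sides are always $O(k\bar\tau)$. The exceptional event has probability $O(k^2\bar\tau)$, because the density is bounded. Hence
$$J(\pi^\circ)-J_n\ge\Lambda\bar\tau/n-O(k^3\bar\tau^2)\ge0.$$

**Converse: the first intervention.** Fix $\kappa\in(1,2)$, and choose $\zeta\in(0,1)$ with $1/(1-\zeta)<\kappa$. Since $\mathcal I(u,x)\to\infty$ uniformly in $x$ as $u\to\infty$, choose $u_{\max}$ with $\mathcal I(u,x)\ge I$ for all $u\ge u_{\max}$. The set
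$$\mathcal U=\{(u,x)\in[1,u_{\max}]\times[0,1]:(\kappa^2u,x)\notin\mathcal P\}$$
is compact.

Let $\sigma$ be the first time before $T$ at which $\pi_k$ cancels an old task or a new task reaches age $\zeta$. Until $\sigma$, the policies $\pi_k$ and $\pi^\circ$ have the same completions. If there is no such time, then $G\ge G^\circ$. For large $k$ we have $\sigma>1$, since otherwise $D\ge\zeta$ almost surely, contrary to (15).

At $\sigma$, let $j\ge1$ be the number of completions still needed, and put $u=\max(1,\sigma-\bar\tau)$. We claim that, for large $k$,
$$\mathbb E[G-G^\circ\mid\text{history at }\sigma]\ge0\qquad\text{whenever }(u,j/k)\in\mathcal U. \tag{17}$$
By compactness, it suffices to prove this along any sequence of histories with $(u,j/k)\to(u_\infty,x)\in\mathcal U$. Put $v=\kappa u_\infty$ and $w=\kappa^2u_\infty$, so that $(w,x)\notin\mathcal P$.

Restart the clock at $\sigma$ and measure time in units of $u$. We express the continuation as an auxiliary problem with $\theta=0$ and $y=x+r-1$.

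*Old tasks.* There are $n-k+j$ of them, including any cancelled at $\sigma$. Their ages lie in $[\sigma-\bar\tau,\sigma]$. Their remaining times therefore have the form $b_i+c_iY_i$. Here the $Y_i$ are i.i.d. with the distribution $\Phi$ of Sec. V, and $b_i\in[0,\bar\tau]$ and $c_i\in[1,1+\bar\tau]$ are known. After further running time $t$, define the progress to be $(t-b_i)^+/c_i$.

*New tasks.* Give a task with execution time $X$ the requirement $X/v$. Let $a\le\zeta$ be its age at $\sigma$, with $a=0$ if it is launched later. After further running time $t$, define its progress to be $\min\{t,(a+ut)/v\}$. For large $k$,
$$(X-a)/u\ge(1-\zeta)X/u\ge X/v,$$
so progress reaches the requirement exactly when the task completes.

Progress never exceeds running time. The remaining objective of $\pi_k$ is thus at least $u$ times the auxiliary objective. The role of $\rho_*$ is played by $\rho_v(t)=\rho_*(vt)/v$. Define $\rho_w$ likewise. Then $\rho_v\ge\rho_w$, with strict inequality wherever $\rho_w$ is finite.

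**Converse: conditions (a)–(c).** The hazard rate $h_\Phi(t)=\alpha/(1+t)$ decreases, and $p\,h_\Phi(t_0)>1$. Hence $\varphi_p'=\bar\Phi(1-p\,h_\Phi)<0$ on $[0,t_0]$, which gives (a).

For (b), suppose $\rho_w(t_0)<p$. Then $wt_0>1$, and for $b$ slightly below $t_0$,
$$V(w,x;b,b)-V_0=\int_b^{t_0}\Bigl[y\bar\Phi(z)\bigl(\rho_w(b)h_\Phi(z)-1\bigr)-\lambda\Bigr]dz<0,$$
because $y\bar\Phi(t_0)(p\,h_\Phi(t_0)-1)=\lambda$. This contradicts $(w,x)\notin\mathcal P$. So $p\le\rho_w(t_0)$, and therefore $p<\rho_v(t_0)$.

For (c) with $t<t_0$, take $q=p$, which is allowed by (b). The function $Q(t,p)=\lambda t+px+y\varphi_p(t)$ equals $V_0$ at $t_0$. Its derivative $\lambda-y\bar\Phi(t)(p\,h_\Phi(t)-1)$ is negative before $t_0$. Hence $Q(t,p)>V_0$.

For (c) with $t>t_0$, take $q=\min\{1/h_\Phi(t_0),\rho_v(t)\}$. Then $\varphi_q$ has a unique minimizer $b\le t_0$. If $b=t_0$, then $Q(t,q)=V_0+\lambda(t-t_0)>V_0$. If $b<t_0$, then $q=\rho_v(t)>\rho_w(t)$, and $Q(t,q)>V(w,x;b,t)\ge V_0$.

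**Converse: the loss from intervening.** Lemma 3 now applies. Use primes for the variables of the continuation problem. The remaining objective of $\pi^\circ$ is at most
$$u\bigl[(1+\bar\tau)G_0'+(n+\Lambda)\bar\tau\bigr],$$
whose mean is at most $u\,\mathbb E[G_0']+e^{-\Omega(k)}$. There are two cases.

If a new task reaches age $\zeta$ at $\sigma$, then $\pi_k$ has already spent at least $\zeta$ more than $\pi^\circ$. By (10), it recovers at most $e^{-\Omega(k)}$ afterwards.

If an old task is cancelled at $\sigma$, its progress in the continuation is zero. No completion occurs before $\min(\min_iY_i,1/v)$, so $D'$ is at least this quantity. The quantity is at most one and has mean $\Omega(1/k)$. The right side of (10) is therefore $\Omega(1/k)$.

In both cases the loss exceeds the exponentially small errors. This proves (17).

**Converse: states outside $\mathcal U$.** For $1\le j\le k$, let $u_j=\inf\{u\ge1:(u,j/k)\notin\mathcal U\}$, so $u_j\le u_{\max}$. Suppose the state at $\sigma$ is outside $\mathcal U$ and $j$ completions remain. Then at least $n-k+j$ old execution times are at least $u_j$.

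The gain over $\pi^\circ$ is at most $G^\circ\le(1+2\Lambda)\sum_iX_i^{\rm o}$. Bound each summand by omitting that task from the count. Together with (17), this gives
$$J(\pi^\circ)-J(\pi_k)\le(1+2\Lambda)\,n\,\mathbb E[X]\sum_{j=1}^k\Pr\{\mathrm{Bin}(n-1,u_j^{-\alpha})\ge n-k+j-1\}.$$
By the Chernoff bound and uniform continuity, the $j$th probability is at most $e^{-k\mathcal I(u_j,j/k)+o(k)}$, uniformly in $j$.

The definitions of $\mathcal U$ and $u_{\max}$, with continuity of $\mathcal I$, give $\mathcal I(\kappa^2u_j,j/k)\ge I$. Hence $\mathcal I(u_j,j/k)\ge I-\omega(\kappa)$, where $\omega(\kappa)\to0$ as $\kappa\downarrow1$. By (16) and the choice of $\pi_k$,
$$A_k\le e^{-k(I-\omega(\kappa))+o(k)}+e^{-k^2}.$$
Letting $\kappa\downarrow1$ completes the proof. ∎

### D. Proof of Theorem 4

This theorem exhibits a polynomial gap for a two-point distribution.

*Proof.* Let $S_n\sim\mathrm{Bin}(n,1/2)$ count the tasks with execution time $1$. Then
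$$J_n=n+k+\mathbb E[\,n-S_n+k;\ S_n<k\,].$$
Length $2k+\lceil k^{2/3}\rceil$ gives $3k+o(k)$, whereas $J_k=3.5k-o(k)$. An optimal $n$ therefore satisfies $k<n\le2k+o(k)$.

Going from $n-1$ to $n$ tasks adds one to the first term. It lowers the variable inside the expectation only if $S_{n-1}=k-1$ and the added task is fast, and then by $n$. Thus $J_n\le J_{n-1}$ implies
$$\Pr\{S_{n-1}=k-1\}\ge2/n.$$
Hoeffding's inequality now gives $|n-2k|=O(\sqrt{k\ln k})$. For $k-\sqrt{k/\ln k}\le i\le k-1$, it follows that
$$\frac{\Pr\{S_{n-1}=i-1\}}{\Pr\{S_{n-1}=i\}}=\frac{i}{n-i}\ge1-O\bigl(\sqrt{\ln k/k}\bigr).$$
So $\Omega(\sqrt{k/\ln k})$ values below $k-1$ each have probability $\Omega(1/k)$. Hence
$$\Pr\{S_n<k\}\ge\Pr\{S_{n-1}\le k-2\}=\Omega\bigl(1/\sqrt{k\ln k}\bigr).$$

When $S_n<k$, cancel $n-k$ of the running tasks at time $1$. The job still finishes at time $2$, and its cost falls by $n-k=\Theta(k)$. The expected gain is $\Omega(\sqrt{k/\ln k})$. ∎
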